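# Unfounded Set Checking for HEX-Programs: A Dichotomy for Butterfly-Minor-Closed Classes of Dependency Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs let the rules of an answer set program consult external sources. Their evaluation includes an expensive check for unfounded sets, which solvers try to avoid by inspecting the dependency graph. We determine the complexity of this check for ground programs over every class of digraphs that is closed under butterfly minors, assuming polynomial-time sources. If the class excludes some bidirected star, then the check is polynomial, answer set existence is in NP, and the check can be eliminated by a polynomial rewriting. Otherwise the two problems are coNP-complete and $\Sigma_2^p$-complete, already for one fixed source with two input atoms. The bidirected star is the dependency pattern of the saturation technique, which is thus the only obstacle within these classes. The tractable cases include components with arbitrarily many cyclic input atoms, exponentially many loops and unbounded treewidth. The proof rests on a decomposition theorem for digraphs that exclude a bidirected star.

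**Keywords:** Answer Set Programming, External Sources, Unfounded Sets, FLP Semantics, Butterfly Minors

## 1 Introduction

Answer Set Programming (ASP) describes the solutions of a problem by rules and leaves their computation to a solver. HEX-programs [9] add external atoms, by which a rule hands the extensions of some predicates to an arbitrary procedure and uses the result. The result may in turn affect these predicates, so the exchange can be recursive.

The answer sets of a HEX-program are defined by means of the FLP reduct [11], and they are usually computed in two steps. Step 1 produces a model in which the values of the external atoms have been guessed and verified. Step 2 confirms that this model contains no nonempty unfounded set (UFS). The UFS check is coNP-complete, even if the sources are cheap and the rules have no disjunction.

Eiter, Fink, Krennwallner, Redl and Schüller [6, 7] asked when Step 2 is tractable or can be dropped. They showed that it can be dropped if no cycle of dependencies passes through the input of an external atom, and that it can be split along strongly connected components. Later work removes dependencies with the help of semantic information [10]. This leaves open which of the remaining components are really hard.

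The familiar width measures do not answer this question. For disjunctive programs, bounding the treewidth of the dependency graph, or any of the usual directed widths, does not lower the complexity [4]. The reason is the *saturation technique* [8], where one atom depends on many others, each of which depends on it. These dependencies form a bidirected star, which has small width in all of those measures.

We show that this pattern is the only obstacle for graph criteria that are closed under *butterfly minors*, the standard minor notion for digraphs [14]. Closure means that the criterion survives deleting atoms and dependencies, merging an atom into the only atom it depends on, and merging an atom into the only atom that depends on it. Our contributions, all for ground programs, are the following.

- We prove a *dichotomy* for every closed class of dependency graphs and polynomial-time sources (Theorem 2). If the class excludes a bidirected star, then the UFS check is polynomial and answer set existence is in NP. Otherwise they are coNP-complete and $\Sigma_2^p$-complete. The same holds if the class restricts only the *skeleton* of the program, which omits the atoms that take part in ordinary recursion alone. The same boundary decides whether Step 2 can be eliminated by a polynomial rewriting that is independent of the sources (Corollary 1).

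- We give an *algorithm* that performs the check for a program of size $N$ in $N^{O((\sigma+1)^3)}$ steps, counting a call to a source as one step (Theorem 1). Here the *saturation number* $\sigma$ is the largest number of leaves of a star that is a butterfly minor of the graph. The sources may be nonmonotonic and have any number of inputs. Under the Exponential Time Hypothesis, the exponent cannot be sublinear in $\sigma$.

- The algorithm rests on a *decomposition* of strongly connected digraphs (Proposition 2). Its interfaces may be large, but for bounded $\sigma$ the strongly connected sets meet each of them in only polynomially many ways.

Normal programs that pass the test of [6], head-cycle-free ordinary programs [2], and normal programs whose external literals are known to be convex [1] all have an empty skeleton. Our results extend their tractability as far as any closed condition on the skeleton can, unless P = NP.

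## 2 Preliminaries

We first recall HEX-programs and unfounded sets, and then fix our terminology for digraphs.

### 2.1 HEX-Programs

**Syntax.** A *program* $\Pi$ is a finite set of ground rules $r$ of the form
$$a_1\lor\dots\lor a_k\leftarrow b_1,\dots,b_m,\ \mathrm{not}\ b_{m+1},\dots,\mathrm{not}\ b_n .$$
The $a_i$ are ordinary atoms and form the head $H(r)$. The literals on the right form the body $B(r)$. Each $b_j$ is an ordinary atom or an *external atom* $\&g[\mathbf p](\mathbf c)$, where $\&g$ names a source, $\mathbf p$ lists predicates and constants, and $\mathbf c$ lists constants.

We write $A(\Pi)$ for the set of ordinary atoms of $\Pi$. Those whose predicate occurs in $\mathbf p$ are the *input atoms* of $\&g[\mathbf p](\mathbf c)$. A program is *normal* if every head has at most one atom.

**Semantics and Evaluation.** An interpretation is a set $\mathbf A\subseteq A(\Pi)$. The truth value of an external atom is given by its source, as a function of the constants and of the extensions of the input predicates. In running times, evaluating an external atom counts as one step. In statements about complexity classes, evaluation is assumed to take polynomial time.

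The *FLP reduct* $f\Pi^{\mathbf A}$ consists of the rules whose bodies are true in $\mathbf A$. An *answer set* is an interpretation $\mathbf A$ that is a $\subseteq$-minimal model of $f\Pi^{\mathbf A}$.

**Definition 1 (Unfounded Set, cf. [7]).** A set $X\subseteq\mathbf A$ is *unfounded* wrt. $\mathbf A$ if every rule $r$ with $H(r)\cap X\ne\emptyset$ satisfies one of the following:

- (i) $\mathbf A\not\models B(r)$;
- (ii) $\mathbf A\setminus X\not\models B(r)$;
- (iii) $H(r)\cap\mathbf A\not\subseteq X$.

If $\mathbf A$ is a model of $\Pi$, this says exactly that $\mathbf A\setminus X$ is a model of $f\Pi^{\mathbf A}$. Hence a model is an answer set iff it has no nonempty unfounded subset. The *UFS check* is the problem of deciding this, given $\Pi$ and a model $\mathbf A$.

A literal is *convex* if, whenever it is true in $J_1$ and $J_3$ and $J_1\subseteq J_2\subseteq J_3$, it is true in $J_2$. Monotone and antimonotone literals are convex. A program may come with correct declarations that some of its external literals are convex. No such declarations are required.

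### 2.2 Digraphs

Digraphs are finite, and edges from a vertex to itself are ignored. Paths and cycles are directed and simple, and a path may consist of one vertex. We often identify a subgraph with its vertex set. The set $N^+[S]$ consists of $S$ and all out-neighbors of its vertices.

A *loop* is a nonempty vertex set that induces a strongly connected subgraph, and a *component* is a maximal loop. For $t\ge1$, the *star* $\mathit{Star}_t$ has a center and $t$ leaves, each joined to the center in both directions.

**Definition 2 (Butterfly Minor [14]).** An edge $(u,v)$ is *contractible* if it is the only edge leaving $u$ or the only edge entering $v$. Contracting it identifies $u$ and $v$. A *butterfly minor* of $D$ is obtained from a subgraph of $D$ by a sequence of such contractions. A class of digraphs is *closed* if it is closed under isomorphism and butterfly minors.

We use Menger's theorem in the following form. If no set of fewer than $t$ vertices meets all paths from a set $U$ to a set $U'$, then there are $t$ vertex-disjoint paths from $U$ to $U'$.

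## 3 Saturation Patterns in the Dependency Graph

In this section we define the graphs to which our results apply, describe how stars occur in them, and show that stars make the check hard. We start from the dependencies of [6].

**Definition 3 (Dependency Graph).** Let $r\in\Pi$ and $a\in H(r)$. We write $a\to b$ if $b$ is an ordinary atom occurring positively in $B(r)$, and $a\to_e b$ if $b$ is an input atom of an external atom occurring in $B(r)$. The *components of $\Pi$* are the components of the digraph $(A(\Pi),\to\cup\to_e)$.

Two distinct atoms of one component that occur together in a head are joined by *head edges* in both directions. The *dependency graph* $G_\Pi$ has vertex set $A(\Pi)$ and contains the edges of all three kinds whose ends lie in the same component.

An *e-cycle* [6] is a closed walk under $\to$, its inverse, and $\to_e$ that uses $\to_e$ at least once. If there is none, then $a\to_e b$ never holds for atoms $a,b$ of one component, not even for $a=b$.

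The search for unfounded sets can be confined to single components. We include the short proof.

**Lemma 1 (Restriction to Components [6]).** If there is a nonempty unfounded set wrt. $\mathbf A$, then there is one inside a component of $\Pi$.

*Proof.* Let $X$ be nonempty and unfounded. In the digraph induced on $X$ by $\to\cup\to_e$, take a component $X'$ that no edge leaves. Consider a rule with a head atom in $X'$ for which (i) fails. Its negated ordinary literals are true in all subsets of $\mathbf A$. Its other literals have the same value in $\mathbf A\setminus X$ and in $\mathbf A\setminus X'$. So (ii) carries over from $X$ to $X'$, and clearly so does (iii). ∎

Intuitively, an atom requires search only if adding it to an unfounded set can do harm. All other atoms may be left out of the graph.

**Definition 4 (Critical Atom, Skeleton).** An atom of a component $C$ is *critical* if

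- it is incident with a head edge, or
- it is an input atom of an external literal that is not declared convex and occurs in a rule with a head atom in $C$.

A *base* is a set $R\subseteq A(\Pi)$ that contains all critical atoms. The digraph $G^R_\Pi$ has vertex set $R$, and it has an edge $(a,b)$ if $a\ne b$ and $G_\Pi$ has a path from $a$ to $b$ with no inner vertex in $R$. For the least base, we call $G_\Pi^R$ the *skeleton* of $\Pi$.

The greatest base gives $G_\Pi$ itself. For every base, the components of $G^R_\Pi$ are the nonempty sets $R\cap C$, where $C$ is a component of $\Pi$.

*Example 1.* The program $\{a\leftarrow\&g[a,c]();\ b\leftarrow a;\ c\leftarrow b;\ b\leftarrow c\}$ has a single component. Its critical atoms are $a$ and $c$, and its skeleton is a cycle of length two.

We next describe star minors directly. The term bi-tree is taken from [3].

**Definition 5 (Bi-Tree, Flower, Saturation Number).** A *bi-tree* in a digraph $D$ is a triple $(c,I,O)$ such that $I\cap O=\{c\}$, every vertex of $I$ reaches $c$ inside $I$, and $c$ reaches every vertex of $O$ inside $O$.

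A *flower* is a bi-tree together with a set of vertices outside $I\cup O$, called *petals*, each of which has an in-neighbor in $O$ and an out-neighbor in $I$. The *saturation number* $\sigma(D)$ is the largest number of petals of a flower in $D$, and $0$ if $D$ is empty.

Every petal lies on a cycle through $c$ that contains no other petal.

**Lemma 2 (Flowers and Stars).** For $t\ge1$, we have $\sigma(D)\ge t$ iff $\mathit{Star}_t$ is a butterfly minor of $D$.

*Proof.* Given a flower with $t$ petals, retain only a spanning tree of $I$ directed towards $c$, a spanning tree of $O$ directed away from $c$, and for each petal one edge from $O$ and one edge to $I$. Every vertex of $I\setminus\{c\}$ now has one outgoing edge, and every vertex of $O\setminus\{c\}$ has one incoming edge. Contracting these edges gives $\mathit{Star}_t$.

Conversely, $\mathit{Star}_t$ has a flower with $t$ petals, and a flower in a subgraph is one in the whole graph. It remains to undo the contraction of an edge $(u,v)$ into a vertex $w$ of the flower. By symmetry under reversing all edges, assume that $(u,v)$ is the only edge leaving $u$. Retain edges as above and replace $w$ by $v$. If $w\in I$, add $u$ to $I$. Otherwise $w$ has exactly one retained incoming edge, which comes from $O$. If that edge enters $u$, add $u$ to $O$. The result is a flower with the same number of petals. ∎

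A small saturation number is compatible with dense recursion through external atoms.

*Example 2.* In the following program, the source of each stage reads all earlier stages:
$$p_i\leftarrow\&g_i[p_1,\dots,p_i,q_i]();\qquad q_i\leftarrow p_i\quad(1\le i\le n);\qquad p_i\leftarrow p_{i+1}\quad(1\le i<n).$$
All $2n$ atoms are critical and form one component. It has at least $2^n$ loops, and the $p_i$ form a clique in the underlying undirected graph.

Nevertheless $\sigma\le3$. The only cycle through $q_i$ is the one on $\{p_i,q_i\}$, and a cycle through $p_i$ and $p_j$ contains every $p_l$ between them. So a flower with $c=q_j$ has at most one petal. A flower with $c=p_j$ has at most $q_j$ and one atom on either side of $p_j$ as petals.

In contrast, stars carry the full complexity of the formalism. This is the saturation argument of [8], adapted to non-convex atoms in the manner of [1, 11]. Let $\&\mathit{imp}[p,q]()$ be true iff $p$ is false or $q$ is true.

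**Proposition 1 (Hardness of Stars).** Consider normal programs whose only source is $\&\mathit{imp}$, and in which $G_\Pi$ consists of a star of critical atoms and of isolated vertices. For these programs, the UFS check is coNP-hard and answer set existence is $\Sigma_2^p$-hard.

*Proof.* Take a formula $\exists x_1\dots x_l\,\forall y_1\dots y_t\,\Phi$ with $t\ge1$ and $\Phi$ in disjunctive normal form. We may assume that $\Phi$ contains all terms $y_j\land\neg y_j$. Form the rules
$$x_i\leftarrow\mathrm{not}\ \bar x_i;\qquad \bar x_i\leftarrow\mathrm{not}\ x_i;\qquad y_j\leftarrow s;\qquad\leftarrow\mathrm{not}\ s .$$
For every term, add a rule with head $s$ whose body is the term, with $\neg x_i$ replaced by $\bar x_i$ and $\neg y_j$ by $\&\mathit{imp}[y_j,s]()$. The dependency graph has the required form, with center $s$ and leaves $y_j$.

An answer set must contain $s$, all $y_j$, and exactly one of $x_i,\bar x_i$ for every $i$. Let $\mathbf A$ be such a set. It is a model, and it encodes an assignment to the $x_i$. A model $J\subsetneq\mathbf A$ of the reduct encodes the same assignment and omits $s$. In $J$, the atom $\&\mathit{imp}[y_j,s]()$ therefore means $\neg y_j$. So such a $J$ exists iff some assignment to the $y_j$ falsifies $\Phi$.

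Hence the program has an answer set iff the formula is true. For $l=0$, this reduces the tautology problem to the UFS check. ∎

## 4 Decomposition of Components

We now show that a digraph without large flowers can be split recursively such that its loops cross each split in few ways. Throughout this section, $D$ is a strongly connected digraph with vertex set $V$ and $n\ge2$ vertices.

**Definition 6 (Trace, Independent Set).** For $\rho\in V$ and $Z\subseteq V$, the set of *traces* on $Z$ is
$$\mathit{Tr}_\rho(Z)=\{L\cap Z\mid L\text{ is a loop and }\rho\in L\}.$$
A set $F\subseteq V\setminus\{\rho\}$ is *$\rho$-independent* if every $f\in F$ lies in a loop that contains $\rho$ and no other vertex of $F$.

Subsets of independent sets are independent. Many traces can arise only from a large independent set.

**Lemma 3 (Counting Traces).** If all $\rho$-independent subsets of $Z$ have size at most $d$, then $|\mathit{Tr}_\rho(Z)|\le(n+1)^d$. Moreover, $\mathit{Tr}_\rho(Z)$ can always be listed in time polynomial in $n$ and its size.

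*Proof.* For $\rho\notin F$, let $L(F)$ be the component of $D-F$ that contains $\rho$. A set $T\subseteq Z$ is a trace iff $\rho\notin Z\setminus T$ and $L(Z\setminus T)\cap Z=T$.

Given a trace $T$, choose an inclusion-minimal $F\subseteq Z\setminus T$ with $L(F)\cap Z=T$. For $f\in F$ we have $L(F\setminus\{f\})\ne L(F)$, and hence $f\in L(F\setminus\{f\})$. So $F$ is $\rho$-independent. As $F$ determines $T$, the bound follows.

To list the traces, add the vertices of $Z$ one at a time and test both extensions of every trace found so far. No subset of $Z$ has more traces than $Z$. ∎

The next lemma says that only few independent vertices can be read across a small separator, even if arbitrarily many edges bypass the separator in one direction.

**Lemma 4 (One-Way Separations).** Let $V_1,\Gamma,V_2$ partition $V$ such that no edge leads from $V_2$ to $V_1$. Let $\rho\in\Gamma$ and $|\Gamma|\le k$. If $F\subseteq V_2$ is $\rho$-independent and each of its vertices has an in-neighbor in $V_1\cup\Gamma$, then $|F|\le k+k^2\sigma(D)$.

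*Proof.* For each $\gamma\in\Gamma$, choose a shortest path from $F\cup\{\rho\}$ to $\gamma$. Remove the first vertices of these paths from $F$, and call the rest $F_1$. Then $|F_1|\ge|F|-k$, and we may assume $F_1\ne\emptyset$. Put $D'=D-F_1$.

By independence, $\rho$ reaches every vertex of $F\setminus F_1$ in $D'$. Hence it reaches all of $\Gamma$ in $D'$. A path from $\rho$ to a vertex of $V_1$ stays in $V_1$ after its last vertex in $\Gamma$. So $\rho$ reaches all of $V_1\cup\Gamma$ in $D'$.

For $f\in F_1$, take a path from $f$ to $\rho$ that avoids the rest of $F$. Let $Q_f$ be its part after $f$, up to and including its first vertex in $\Gamma$. The other vertices of $Q_f$ lie in $V_2\setminus F$. For a subset $F_2\subseteq F_1$ with $|F_2|\ge|F_1|/k$, all the $Q_f$ end in the same vertex $\gamma$. This vertex reaches $\rho$ in $D'$. So $D'$ contains a tree $T$, directed away from its root $\gamma$, that covers $V_1\cup\Gamma$.

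For $f\in F_2$, consider the path in $T$ from $\gamma$ to an in-neighbor of $f$ in $V_1\cup\Gamma$. Let $P_f$ be its part from its last vertex in $\Gamma$ onwards. The other vertices of $P_f$ lie in $V_1$. For a subset $F_3\subseteq F_2$ with $|F_3|\ge|F_2|/k$, all the $P_f$ start in the same vertex $c$.

Let $O$ be the union of the $P_f$ with $f\in F_3$. Let $I$ be the union of the $Q_f$ with $f\in F_3$ and of the path in $T$ from $\gamma$ to $c$. The vertices of $O\setminus\{c\}$ lie in $V_1$ and are proper descendants of $c$ in $T$, so they are not in $I$. Thus $(c,I,O)$ is a bi-tree in $D'$, and the vertices of $F_3$ are petals for it in $D$. Hence $|F_3|\le\sigma(D)$. ∎

It remains to find small separators. As a tool, we need bi-trees whose two halves are large in two different senses. A *measure* on a finite set is a monotone and subadditive function $\mu$ from its subsets to the nonnegative integers with $\mu(U)\le|U|$. Adding one element to a set raises its measure by at most one.

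**Lemma 5 (Bi-Tree Lemma).** Let $H$ be a strongly connected digraph, let $\alpha,\beta$ be measures on $V(H)$, and let $t\ge1$. Suppose that $\beta(V(H))\ge2t$ and that some path $Q$ has $\alpha(Q)\ge3t$. Then $H$ has a bi-tree $(c,I,O)$ with $\alpha(I)\ge t$ and $\beta(O)\ge t$.

*Proof.* Let $Q_0$ be an initial segment of $Q$ with $\alpha(Q_0)=t$, and let $v$ be the next vertex of $Q$. Let $S$ be the set of vertices reachable from $v$ in $H-Q_0$, and put $\bar S=V(H)\setminus S$. If $\beta(S)\ge t$, take $(v,Q_0\cup\{v\},S)$. We may thus assume $\beta(\bar S)\ge t$.

Some edge leaves $S$, and all such edges end in $Q_0$. Let $y$ be the first vertex of $Q$ in which one of them ends. Then $y$ reaches all of $\bar S$ inside $\bar S$. Indeed, if a path from $y$ to a vertex of $\bar S$ meets $S$, then its last vertex in $S$ is followed by a vertex of $Q_0$ that $y$ reaches along $Q_0$.

Let $S_1$ consist of the vertices of $S$ that reach $y$ inside $S\cup\{y\}$, and put $S_2=S\setminus S_1$. Note that $v\in S_1$. If $\alpha(S_1)\ge t$, take $(y,S_1\cup\{y\},\bar S)$.

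Otherwise $\alpha(Q\cap S_2)\ge t$, because $Q\subseteq Q_0\cup S_1\cup S_2$. No edge leads from $S_2$ to $S_1$, so $Q\cap S_2$ is a final segment of $Q$. Take a shortest path from the end of $Q$ to a vertex $c\notin S_2$. Then $c\in Q_0$. Let $I$ be the union of this path and $Q\cap S_2$, and let $O$ be the set of vertices reachable from $c$ in $H-S_2$.

The triple $(c,I,O)$ is a bi-tree with $\alpha(I)\ge t$. Moreover, $c$ reaches $v$ along $Q$, and from there $y$ through $S_1$. So $O\supseteq\bar S$ and $\beta(O)\ge t$. ∎

We can now show that a digraph without balanced separators contains a large flower. The idea is to build a loop that is well connected to the inseparable part of $D$ but leaves most of that part intact. The loop supplies the bi-tree, and the intact part supplies the petals.

**Lemma 6 (Balanced Separators).** Let $t=\sigma(D)+1$ and $k=26t$. For every $W\subseteq V$ with $|W|\le2k+1$, there is a set $Y$ of at most $k$ vertices such that every component of $D-Y$ contains at most $k$ vertices of $W$.

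*Proof.* Suppose that $W$ is a counterexample. Call a loop *heavy* if it contains more than $k$ vertices of $W$. Any two heavy loops intersect. Let $M(Y)$ be the unique heavy component of $D-Y$ if there is one, and $\emptyset$ otherwise. Then $M(Y)$ contains every heavy loop that avoids $Y$, it shrinks as $Y$ grows, and it is nonempty for $|Y|\le k$.

*(a) A path.* Take a longest path $v_1,\dots,v_l$ with $v_l\in M(\{v_1,\dots,v_{l-1}\})$. One exists, as $M(\emptyset)\ne\emptyset$. If $M(\{v_1,\dots,v_l\})$ were nonempty, we could append a shortest path from $v_l$ to this set inside $M(\{v_1,\dots,v_{l-1}\})$, and obtain a longer path of the same kind. So our path meets every heavy loop.

For $0\le i\le l$, consider the least size of a set $Y$ such that $M(Y)$ avoids $v_1,\dots,v_i$. This number starts at $0$, grows by at most one in each step, and ends above $k$. Choose $m$ for which it equals $10t+1$, with witness $Y_0$. Let $P=v_1,\dots,v_m$, and write $P[i,j]$ for $v_i,\dots,v_j$.

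If $|Y|<16t$, then $M(Y_0\cup Y)$ is nonempty and avoids $P\cup Y$. Thus
$$M(Y)\cap P\ne\emptyset\ \text{ if }|Y|\le10t,\qquad M(P\cup Y)\ne\emptyset\ \text{ if }|Y|<16t. \tag{1}$$

*(b) Two measures.* For $U\subseteq K\subseteq V$, let $\mathit{in}_K(U)$ be the least size of a set $Y\subseteq V$ such that $D-Y$ has no path from $M(K\cup Y)$ to $U$ whose only vertex in $K$ is the last one. Define $\mathit{out}_K(U)$ in the same way, using paths from $U$ to $M(K\cup Y)$ whose only vertex in $K$ is the first one.

The set $Y=U$ has the required property, and the property is preserved when $Y$ grows or $U$ shrinks. Hence both functions are measures on $K$. We claim:
$$\text{no bi-tree }(c,I,O)\text{ inside }K\text{ has both }\mathit{in}_K(I)\ge t\text{ and }\mathit{out}_K(O)\ge t. \tag{2}$$

Suppose that one does, and let $|Y|<t$. Going from $O$ to $M(K\cup Y)$, through this loop, and on to $I$, we find in $D-K-Y$ a path from an out-neighbor of $O$ to an in-neighbor of $I$. By Menger's theorem, $D-K$ contains $t$ disjoint such paths. Use their first vertices as petals and add their other vertices to $I$. This is a flower with $t>\sigma(D)$ petals, which is impossible.

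*(c) A segment of the path.* Let $|Y|\le10t$. By (1), the loop $M(Y)$ meets $P$ and contains the nonempty set $M(P\cup Y)$. Hence $\mathit{in}_P(P)>10t$ and $\mathit{out}_P(P)>10t$. We can therefore choose $j,q,p$ with
$$\mathit{in}_P(P[1,j])=t,\qquad \mathit{in}_P(P[1,q])=7t,\qquad \mathit{out}_P(P[p,m])=3t .$$
Applying (2) to the bi-tree $(v_j,P[1,j],P[j,m])$ gives $\mathit{out}_P(P[j,m])<t$. So $p<j<q$, and subadditivity yields
$$\mathit{in}_P(P[p,q])\ge6t,\qquad \mathit{out}_P(P[p,q])\ge2t. \tag{3}$$

*(d) Closing the segment to a loop.* Let $Y_1$ be the union of two sets that witness the values $7t$ and $3t$ above, and put $M_1=M(P\cup Y_1)$. As $|Y_1|\le10t$, by (1) the loop $M(Y_1)$ contains both $M_1\neq\emptyset$ and some $v\in P$. Inside this loop, follow a shortest path from $M_1$ to $v$ and then a shortest path from $v$ to $M_1$.

Let $v_{q'}$ be the first and $v_{p'}$ the last vertex of this walk on $P$. By the choice of $Y_1$, we have $q'>q$ and $p'<p$. The walk contains a path $P'$ from $v_{q'}$ to $v_{p'}$ that avoids $M_1$. Hence $K=P[p',q']\cup P'$ is a loop that contains $P[p,q]$ and avoids $M_1$.

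*(e) The contradiction.* Let $|Y|<6t$. By (1), the set $M_2=M(P\cup Y_1\cup Y)$ is nonempty. It lies in $M_1$, so it avoids $K\cup Y$ and is contained in $M(K\cup Y)$. It is also contained in $M(P\cup Y)$.

By (3), $D-Y$ has a path from the loop $M(P\cup Y)$ to $K$, and hence one from $M_2$ to $K$. Stopping at its first vertex in $K$ gives a path as in the definition of $\mathit{in}_K(K)$. Thus $\mathit{in}_K(K)\ge6t$. In the same way, $\mathit{out}_K(K)\ge2t$.

As $K$ is the union of two paths, one of them has $\mathit{in}_K$-measure at least $3t$. Lemma 5, applied to $D[K]$ with $\alpha=\mathit{in}_K$ and $\beta=\mathit{out}_K$, now contradicts (2). ∎

These results combine into the desired decomposition.

**Definition 7 (Hierarchy, Interface).** A *hierarchy* of $D$ is a rooted binary tree of nonempty vertex sets. Its root is $V$, its leaves are the singletons, and each inner node is the disjoint union of its two children. The *interface* $\partial S$ of $S\subseteq V$ is the set of all $v$ for which some edge $(u,v)$ has exactly one end in $S$.

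**Proposition 2 (Decomposition).** Let $t=\sigma(D)+1$. Given only $D$, one can compute in time $n^{O(t)}$ a hierarchy such that $|\mathit{Tr}_\rho(\partial S)|\le n^{O(t^3)}$ for all its nodes $S$ and all $\rho\in V$.

*Proof.* Say that $\Gamma$ *guards* $S$ if every walk in $D-\Gamma$ that starts and ends in $S$ stays in $S$. We first build a hierarchy with small guards, using the recursion of [14].

Fix $k$. The recursion handles pairs $(S,\Gamma)$ such that $S$ is a component of $D-\Gamma$ and $|\Gamma|\le2k+1$. It starts with $(V,\emptyset)$. If $|S|\ge2$, it proceeds as follows.

1. Search exhaustively for a set of at most $k$ vertices whose deletion leaves at most $k$ vertices of $\Gamma$ in each component. Add a vertex of $S$ to it, and call the result $Y$.
2. List the components $S_1,\dots,S_l$ of $D[S\setminus Y]$ in topological order, followed by the singletons of $S\cap Y$. This partitions $S$ into at least two parts.
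3. Join the parts one at a time in this order. The unions of initial segments of the list become nodes of the hierarchy.
4. For each $i$, let $C_i$ be the component of $D-Y$ that contains $S_i$, and continue with $(S_i,\Gamma_i)$, where $\Gamma_i=Y\cup(\Gamma\cap C_i)$.

In the last step $|\Gamma_i|\le2k+1$. The component of $D-\Gamma_i$ that contains $S_i$ lies in $C_i$ and thus avoids $\Gamma$. So it lies in $S\setminus Y$ and equals $S_i$, as required.

Each union formed in the third step is guarded by $\Gamma\cup Y$, and a singleton guards itself. Hence all nodes have guards of size at most $3k+2$. We try $k=1,2,\dots$ until all searches succeed. By Lemma 6, this happens for some $k\le26t$.

Now fix a node $S$ and a vertex $\rho$. Let $\Gamma$ be a guard of $S$ that contains $\rho$ and has size at most $\kappa=3k+3$. Divide $V\setminus\Gamma$ into three layers. The layer $L_2$ is $S\setminus\Gamma$. The layer $L_3$ consists of the vertices outside $S$ that are reachable from $L_2$ in $D-\Gamma$. The layer $L_1$ is the rest.

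No edge leads from a layer to an earlier one. Therefore every vertex of $\partial S\cap L_i$ has an in-neighbor in $\Gamma$ or in an earlier layer. Apply Lemma 4 for $i=1,2,3$, taking for $V_1$ the union of the layers before $L_i$. It follows that a $\rho$-independent subset of $\partial S$ has at most
$$\kappa+3\bigl(\kappa+\kappa^2\sigma(D)\bigr)=O(t^3)$$
vertices. Lemma 3 completes the proof. ∎

## 5 Complexity of the UFS Check

To apply the decomposition, we restate the check as a problem on $G^R_\Pi$.

**Definition 8 (Local System).** A *local system* on a digraph $D$ assigns to every vertex $a$ a test $\psi_a(Y)$ on vertex sets $Y$ that depends only on $Y\cap N^+[\{a\}]$. A *solution* is a nonempty set $Y$ such that $\psi_a(Y)$ holds for all $a\in Y$.

If there is a solution $Y$, then some loop is a solution. It suffices to take a component of $D[Y]$ with no edge to the rest of $Y$.

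Atoms outside the base can be handled by a fixpoint computation inside the tests.

**Lemma 7 (Reduction to the Base).** Let $\mathbf A$ be a model of $\Pi$, $R$ a base and $C$ a component of $\Pi$. In polynomial time, one can either find a nonempty unfounded subset of $C$, or construct a local system on $G^R_\Pi[R\cap C]$ with polynomial-time tests that has a solution iff such a subset exists.

*Proof.* For $a\in C$ and $X\subseteq C$, let $\varphi_a(X)$ state that $a\in\mathbf A$ and that every rule $r$ with $a\in H(r)$ satisfies (i) or (ii) of Definition 1, or $H(r)\cap\mathbf A\not\subseteq X\cup\{a\}$. Then $X$ is an unfounded subset of $\mathbf A$ iff $\varphi_a(X)$ holds for all $a\in X$.

Only rules whose bodies are true in $\mathbf A$ matter here, and their negated ordinary literals are true in every subset of $\mathbf A$. So $\varphi_a(X)$ depends only on the part of $X$ in $N^+[\{a\}]$, taken in $G_\Pi$.

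Moreover, $\varphi_a(X)$ remains true when atoms of $C\setminus R$ are added to $X$, for the following reasons.

- The other head atoms of $r$ in $C$ are critical.
- A positive ordinary literal that is false remains false.
- A convex literal that is true in $\mathbf A$ and false in $\mathbf A\setminus X$ is false in all subsets of $\mathbf A\setminus X$.
- For an external literal that is not declared convex, all input atoms in $C$ are critical.

For $Y\subseteq R\cap C$, let $U(Y)$ be the limit of the sequence
$$U_0=C\setminus R,\qquad U_{i+1}=\{u\in U_i\mid\varphi_u(Y\cup U_i)\}.$$
By the monotonicity just shown, $U(Y)$ is the greatest $U\subseteq C\setminus R$ such that $\varphi_u(Y\cup U)$ holds for all $u\in U$. If $U(\emptyset)\ne\emptyset$, return this unfounded set. Otherwise define
$$\psi_a(Y)=\varphi_a(Y\cup U(Y))\qquad(a\in R\cap C).$$

If $Y$ is a solution, then $Y\cup U(Y)$ is unfounded. Conversely, let $X\subseteq C$ be nonempty and unfounded, and put $Y=X\cap R$. Then $X\setminus R\subseteq U(Y)$. So $Y\ne\emptyset$, and $Y$ is a solution by monotonicity.

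It remains to show that the tests are local. Let $Z$ consist of $a$ and its out-neighbors in $G^R_\Pi$. Let $T$ be the set of atoms outside $R$ that $a$ reaches in $G_\Pi$ without passing another atom of $R$. In $G_\Pi$ we have $N^+[T\cup\{a\}]\subseteq T\cup Z$. By induction on $i$, the set $U_i\cap T$ depends only on $Y\cap Z$. Hence so does $\psi_a(Y)$. ∎

Local systems are solved by dynamic programming, with one table entry per trace.

**Proposition 3 (Solving Local Systems).** Let $D$ be strongly connected with $n\ge2$ vertices. Whether a local system on $D$ has a solution can be decided with $n^{O((\sigma(D)+1)^3)}$ steps and tests.

*Proof.* Compute the hierarchy of Proposition 2, and do the following for every vertex $\rho$.

A *partial solution* for a node $S$ is a set $Y\subseteq N^+[S]$ such that $\psi_a(Y)$ holds for all $a\in Y\cap S$, and $\rho\in Y$ if $\rho\in S$. For each $T\in\mathit{Tr}_\rho(\partial S)$, we store at most one partial solution $Y$ with $Y\cap\partial S=T$. We maintain this invariant: if a loop $L$ containing $\rho$ is a solution, then an entry is stored for $L\cap\partial S$.

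At a leaf $S=\{a\}$ we have $\partial S=N^+[S]$, since $a$ has an in-neighbor. We store all traces that are partial solutions, and the invariant holds.

Let $S$ have the children $S_1$ and $S_2$. Consider all pairs of entries $Y_1,Y_2$ of the children that agree on $N^+[S_1]\cap N^+[S_2]$. The union $Y=Y_1\cup Y_2$ satisfies $Y\cap N^+[S_i]=Y_i$, so it is a partial solution for $S$. We store it if $Y\cap\partial S$ is a trace that has no entry yet.

For the invariant, observe that
$$\partial S_i\subseteq N^+[S_i],\qquad N^+[S_1]\cap N^+[S_2]\subseteq\partial S_1\cap\partial S_2,\qquad\partial S\subseteq\partial S_1\cup\partial S_2 .$$
Hence the entries stored for $L\cap\partial S_1$ and $L\cap\partial S_2$ form one of the pairs considered, and their union agrees with $L$ on $\partial S$.

Any entry at the root is a solution. Conversely, if there is a solution, then some loop is one, and the root receives an entry for every $\rho$ in this loop. The time bound follows from Lemma 3 and Proposition 2. ∎

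**Theorem 1 (Tractability).** Given a program $\Pi$ of size $N$, a base $R$ and a model $\mathbf A$, the UFS check can be performed in $N^{O((\sigma+1)^3)}$ steps, where $\sigma=\sigma(G^R_\Pi)$ and evaluating an external atom counts as one step.

*Proof.* By Lemma 1, it suffices to treat each component $C$ separately. Apply Lemma 7. If $|R\cap C|\le1$, at most one test solves the resulting system. Otherwise use Proposition 3, noting that $\sigma$ does not increase in subgraphs. ∎

We arrive at the main result. For a class $\mathcal G$ of digraphs, a *$\mathcal G$-program* is a program $\Pi$ with a base $R$ such that all components of $G^R_\Pi$ belong to $\mathcal G$.

**Theorem 2 (Dichotomy).** Let $\mathcal G$ be a closed class, and consider $\mathcal G$-programs with polynomial-time sources.

1. If $\mathit{Star}_t\notin\mathcal G$ for some $t$, then the UFS check is in P and answer set existence is in NP.
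2. Otherwise the UFS check is coNP-complete and answer set existence is $\Sigma^p_2$-complete. Hardness holds for normal programs with the single source $\&\mathit{imp}$, whether $\mathcal G$ restricts the skeleton or the whole dependency graph.

*Proof.* In the first case, Lemma 2 gives $\sigma(D)<t$ for all $D\in\mathcal G$. As $G^R_\Pi$ has no edges between components, also $\sigma(G^R_\Pi)<t$. By Theorem 1 the check is polynomial, so an answer set can be guessed and verified in polynomial time.

In the second case, membership is immediate from the definitions. The class contains all stars and the one-vertex digraph. Hence the programs of Proposition 1 are $\mathcal G$-programs for every base. ∎

The same boundary governs the elimination of Step 2, without any complexity assumption. An *elimination* for $\mathcal G$ is a polynomial-time translation that calls no source and maps every $\mathcal G$-program $\Pi$ to a normal program $\Pi'$ over the same sources that has no e-cycle. For every behavior of the sources that respects the convexity declarations, restriction to $A(\Pi)$ must be a bijection from the answer sets of $\Pi'$ to those of $\Pi$. By [6], Step 2 is not needed for $\Pi'$.

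**Corollary 1 (Elimination of the Check).** A closed class has an elimination iff it excludes some star.

*Proof.* Suppose that a star is excluded. By Theorem 1, a polynomial-time algorithm with calls to the sources decides whether a given $\mathbf A$ is an answer set of $\Pi$. The standard simulation turns it, in polynomial time, into a circuit with inputs $A(\Pi)$ whose gates are NOR gates and evaluations of external atoms. Write this circuit as a program $\Pi'$.

- An input $a$ gets the rules $a\leftarrow\mathrm{not}\ \bar a$ and $\bar a\leftarrow\mathrm{not}\ a$.
- A NOR gate gets a rule $h\leftarrow\mathrm{not}\ h_1,\mathrm{not}\ h_2$.
- An evaluation gets a rule $h\leftarrow\&g[\mathbf p'](\mathbf c)$ with fresh input predicates, whose atoms copy the input wires by double negation.
- The output gate $o$ gets the constraint $\leftarrow\mathrm{not}\ o$.

In $\Pi'$, the relation $\to$ is empty and $\to_e$ is acyclic, so there is no e-cycle. By Lemma 1, a model is an answer set iff each of its atoms heads a rule with a true body. These models are exactly the accepting evaluations of the circuit.

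Conversely, suppose that all stars belong to the class. Consider the program
$$y_j\leftarrow s\quad(1\le j\le t);\qquad s\leftarrow\&g[y_1,\dots,y_t,s]();\qquad\leftarrow\mathrm{not}\ s,$$
whose graph is $\mathit{Star}_t$. It has an answer set if $\&g$ is always true. It has none if $\&g$ is false on exactly one of the $2^t$ inputs in which $s$ is false.

For large $t$, its translation $\Pi'$ would have fewer than $2^t$ external atoms. Take an answer set $\mathbf A'$ of $\Pi'$ for the source that is always true. Now make the source false on one of the $2^t$ inputs that no external atom receives under $\mathbf A'$. Then $\mathbf A'$ remains a model. Since there is no e-cycle, the conditions of Definition 1 for a subset of one component use only the values that the external atoms have under $\mathbf A'$. By Lemma 1, $\mathbf A'$ remains an answer set, a contradiction. ∎

Finally, the exponent in Theorem 1 has to grow with $\sigma$. We use the fact that, under the Exponential Time Hypothesis (ETH), the existence of a clique of size $t$ in an $n$-vertex graph cannot be decided in time $f(t)\,n^{o(t)}$ for any computable $f$ [5].

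**Proposition 4 (Growth of the Exponent).** Under ETH, the UFS check has no algorithm with running time $f(\sigma)\,N^{o(\sigma)}$ for a computable $f$, even for normal programs with the single source $\&\mathit{imp}$.

*Proof.* Take a graph on $\{0,\dots,m\}$ with $m\ge1$, and let $t\ge2$. For $1\le i\le t$, form a chain of rules $y_{i,j}\leftarrow y_{i,j+1}$ for $1\le j<m$, and $y_{i,m}\leftarrow s$. Let $B_{i,u}$ be the body $y_{i,u},\ \&\mathit{imp}[y_{i,u+1},s]()$, without the first literal if $u=0$ and without the second if $u=m$. Add $s\leftarrow B_{i,u},B_{i',v}$ for all $i<i'$ and all vertices $u,v$ that are equal or nonadjacent.

The set $\mathbf A$ of all atoms is a model, and its reduct is the whole program. A smaller model omits $s$ and contains an initial segment of each chain, of some length $u_i$. Such a set is a model iff $u_1,\dots,u_t$ form a clique of size $t$. So $\mathbf A$ is an answer set iff there is no such clique.

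All atoms are critical. Every cycle contains $s$, and a cycle through $y_{i,j}$ contains all $y_{i,j'}$ with $j'>j$. Hence a flower has either $s$ as its only petal or at most one petal in each chain. This gives $\sigma\le t$. ∎

## 6 Conclusion

We have classified the UFS check for ground HEX-programs over all butterfly-minor-closed classes of dependency graphs, and likewise over all such classes of skeletons. Either the class admits saturation over arbitrarily many atoms and has the full complexity of the formalism, or the check is polynomial relative to the sources and can be compiled away.

The closest earlier work is [6, 7], from which we take the dependency relations and the restriction to components. The semantic pruning of [10] finds further cases in which cycles are spurious, whereas we evaluate components in which they are real. Alviano and Faber [1] locate the complexity boundary in terms of the permitted generalized atoms, with no restriction on the graph. For disjunctive programs, backdoors to normality [12] bound the number of troublesome atoms, and incidence treewidth [13] restricts a graph that also records the individual rules. Our positive result is consistent with the negative results of [4], since their hard instances contain large stars.

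On the side of graph theory, the path in part (a) of the proof of Lemma 6 is a standard device in the study of directed treewidth, cf. [15, 16]. A much larger bound in that lemma could also be derived from the directed grid theorem [15]. The choice of the vertex $y$ in Lemma 5 follows an idea that Bessy, Thomassé and Viennot [3] use to construct bi-trees for a single weight function.

Several questions remain open. The best exponent lies between linear and cubic in $\sigma$, and our constants are too large for direct use in a solver. The classification also does not cover criteria that use more information than $G^R_\Pi$, such as the kind of each edge or the grouping of literals into rules. Nor does it cover classes that are not closed under contraction, of which graphs of bounded out-degree would be a natural next case.
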